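# The Asymptotic Price of Security for Seldonian Safety Tests in Finite Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

A Seldonian safety test accepts a policy when a lower confidence bound on its performance exceeds a baseline. Ozisik and Thomas (2020) bounded the amount α by which k fabricated trajectories can inflate two such bounds. We determine how accurate any lower confidence bound can be at a prescribed level of security, in finite tabular environments with a known behavior policy.

For every c > 1, we construct a test that is safe at every sample size n and has α ≤ ck/(n+k) for all k at once. In every environment, its limiting power at the $n^{-1/2}$ scale is the largest possible for its level of security. We also allow the attacker to delete and replace trajectories. For this attacker we find the exact threshold of baselines that can be certified as n → ∞ and, under a slack condition and full support, the exact limiting power. Finally, for arbitrary state spaces, we give a secure least-squares algorithm that adapts to the best convex combination of given bounded unbiased estimators.

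## 1 Introduction

Before a learned policy is used to treat a patient or control a machine, one wants evidence that it is no worse than the current policy. Seldonian algorithms obtain this evidence from logged trajectories, through a high-confidence safety test [1, 2]. Their guarantee depends on the log being genuine.

Ozisik and Thomas [3] measured this dependence by letting an attacker add k trajectories to n genuine ones. Their main theorem treats the Chernoff–Hoeffding (CH) bound combined with importance sampling (IS) or weighted importance sampling (WIS). For IS it gives α of about $i^*k/(n+k)$, where the largest importance weight $i^*$ can be exponential in the horizon. Their algorithm Panacea replaces $i^*$ by a clipping weight, at the cost of a bias that does not vanish with more data.

These results concern particular tests. They leave open how much accuracy security must cost. Our contributions are as follows.

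1. **Insertions.** In finite environments, we construct for each c > 1 a test with α ≤ ck/(n+k) and no asymptotic bias. In each environment, no lower confidence bound with the same security guarantee has greater limiting power. The optimal constant is the value of a quadratic program (Theorem 1).
2. **Deletions and replacements.** The same theorem covers this stronger attacker and identifies the bias that cannot be avoided. Under slack and full support, it again gives the optimal limiting power.
3. **An algorithm.** Three least-squares problems give a secure test on arbitrary state spaces, with a finite-sample accuracy guarantee (Theorem 2).

Safety and security hold at every sample size. The optimality statements concern uncorrupted data, with the environment fixed and n → ∞.

## 2 Background

A trajectory is $H=(S_0,A_0,R_0,\dots,S_{\tau-1},A_{\tau-1},R_{\tau-1})$, and its return is a known function $g(H)\in[0,1]$. Data are collected by a known behavior policy $\pi_b$, and $\pi_e$ is the policy under evaluation.

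**Assumption 1.** If $\pi_b(a|s)=0$, then $\pi_e(a|s)=0$.

The importance weight is $w(H)=\prod_t\pi_e(A_t|S_t)/\pi_b(A_t|S_t)$. We identify an environment with the law $P$ of its trajectories under $\pi_b$. For a signed measure $\mu$, write $\mu[f]$ for the integral of $f$, $f\mu$ for the measure with density $f$, and $\|\mu\|$ for the $\ell^1$ norm. Put $J(\mu)=\mu[wg]$. Then $P[w]=1$, and $J(P)$ is the performance of $\pi_e$.

**Assumption 2 (Finite tabular class).** There are finitely many states, actions and rewards. Each state and each reward is drawn from a row $p(\cdot|x)$ of an unknown table, where the index $x$ is a known function of the preceding part of the trajectory. The rows vary freely, each over all distributions on a known finite set.

Indexing reward and transition rows by $(s,a)$ gives finite MDPs, and indexing them by $(t,s,a)$ gives time-dependent MDPs. Indexing rows by the whole prefix gives the *history-indexed class*, which includes partially observable environments.

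Let $\mathcal P$ be the resulting compact set of laws, and let $\mathcal H$ be the union of their supports. Write $\mathcal H_P$ for the support of $P$, and say that $P$ has *full support* if $\mathcal H_P=\mathcal H$. Let $i^*=\max_{\mathcal H}w\ge1$.

A dataset $D$ is a multiset of trajectories, identified with its counting measure. Thus $D[f]=\sum_i f(H_i)$. Unless stated otherwise, probabilities refer to $n$ independent draws from $P$. Fix $\delta\in(0,1/2]$, let $\Phi$ be the standard normal distribution function, and put $z=\Phi^{-1}(1-\delta)$.

## 3 Related Work

The closest work is [3]. Let $\Delta=\sqrt{\ln(1/\delta)/(2n)}-\sqrt{\ln(1/\delta)/(2(n+k))}$, and let $i^{\min}$ be the smallest importance weight. Its main theorem gives

$$\alpha^{\rm CH,IS}=i^*\Big(\Delta+\frac{k}{n+k}\Big),\qquad \alpha^{\rm CH,WIS}=\Delta+\frac{ki^*}{i^{\min}+ki^*},$$

the second for quasi-security only. Later work designs attacks on off-policy estimators [4], bounds the suboptimality of corruption-robust offline learning [5], and audits causal estimates against appended records [6].

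Without a security requirement, the efficiency bounds for off-policy evaluation are known [7, 8]. For a bounded mean, finite-sample validity is compatible with asymptotic efficiency [9]. Wang [10] studies instance-optimal sequential certification, with growth rate as the criterion.

Minimizing variance subject to bounded influence, and the clipped form of the solution, go back to Hampel [11]. Our converse follows the least-favorable-pair method of Huber [12] and Rieder [13]. Hampel's constraint is infinitesimal and is imposed at the model. Here it must hold for every dataset and attack size, together with finite-sample safety. Recent work studies estimation risk under worst-case or empirical sensitivity constraints [14, 15]. We know of no earlier result that gives the optimal power of α-secure safety tests.

Our construction uses McShane's Lipschitz envelope [16]. Lipschitz extensions are also a standard way to limit sensitivity in differential privacy (see [17]). The control variate $w-1$ is classical [18], and Lemma 4 uses leave-one-out stability as in [19].

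## 4 Problem Formulation

The attacker sees the environment and a genuine dataset $D$ of size $n\ge1$. It deletes $j$ trajectories and inserts $k$ arbitrary members of $\mathcal H$, possibly at random. The result is a dataset $D'$ of size $n+k-j\ge1$. A replacement is one deletion and one insertion. The attacker of [3] has $j=0$.

A *bound* $L$ is a real function of the dataset, possibly using private randomness. Its test accepts at baseline $\theta$ if $L>\theta$. Following [3], the test is *quasi-α-secure* if every attack satisfies

$$\Pr(L(D')>\theta+\alpha)\le\Pr(L(D)>\theta).$$

It is *α-secure* if the left side is at most $\delta$ for every attack.

**Definition 1.** Let $0<c<\infty$ and $0<d\le\infty$. A bound is *$(c,d)$-secure* if, for all $P\in\mathcal P$, all $n,k,j$ and all $\theta\ge J(P)$, it is α-secure with

$$\alpha=\frac{(c-\theta)k+(d+\theta)j}{n+k-j}.\tag{1}$$

When $d=\infty$, only $j=0$ is considered, and $\infty\cdot0=0$.

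We call $c$ the price of an insertion and $d$ the price of a deletion, because

$$(n+k-j)(\theta+\alpha)=n\theta+ck+dj.\tag{2}$$

The case $k=j=0$ is ordinary safety. The bound is told neither $k$ nor $j$.

In [3], $\theta$ is the performance of $\pi_b$. Like the tests analyzed there, our bounds treat it only as a threshold. Procedures that use its value as extra information about the environment lie outside our comparison.

The next lemma adapts Lemma 5 of [3].

**Lemma 1.** *Let $L(D)=T(D)/|D|$. Suppose that $-d\le T(D+H)-T(D)\le c$ for all datasets $D$ and trajectories $H$, and that $\Pr(L(D)>J(P))\le\delta$ for all $P$ and $n$. Then $L$ is $(c,d)$-secure, and it is quasi-α-secure with α given by (1).*

*Proof.* We have $T(D')\le T(D)+ck+dj$. By (2), $L(D')>\theta+\alpha$ implies $L(D)>\theta$. ∎

By Lemma 1, CH with IS is $(i^*,\infty)$-secure, and its Panacea version with a fixed clipping weight $c$ is $(c,\infty)$-secure. Both are therefore among the competitors below.

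## 5 Analysis of Secure Tests

Two quantities govern the accuracy of secure tests. For a signed measure $\mu$, define the cost

$$\rho(\mu)=c\|\mu_+\|+d\|\mu_-\|.$$

This function is sublinear and lower semicontinuous, and

$$\mu[\psi]\le\rho(\mu)\quad\text{whenever }-d\le\psi\le c.\tag{3}$$

Let $\mathcal C=\{tQ:t\ge0,\ Q\in\mathcal P\}$.

**Definition 2.** The *certifiable value* of $P$ is

$$F_{c,d}(P)=\inf_{\nu\in\mathcal C}\{J(\nu)+\rho(P-\nu)\}.$$

We say that $P$ has *slack* if $F_{c',d'}(P)=J(P)$ for some $0<c'<c$ and $0<d'<d$.

Taking $\nu=P$ or $\nu=0$ shows that $F_{c,d}(P)\le\min\{J(P),c\}$.

The second quantity is a variance. Let $N_{xy}(H)$ count the times row $x$ emits $y$ in $H$. Let $\mathcal T_P$ be the space of functions on $\mathcal H_P$ spanned by the constants and the functions

$$f_u=\sum_{x,y}u(x,y)N_{xy},\qquad\text{where }\sum_yp(y|x)u(x,y)=0\text{ for each }x.$$

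**Definition 3.** Let $\Psi(P)$ be the set of real functions $\psi$ on $\mathcal H_P$ such that

$$-d\le\psi\le c\quad\text{and}\quad P[(\psi-wg)f]=0\ \text{ for all }f\in\mathcal T_P.$$

If $\Psi(P)$ is nonempty, let $\psi_P$ be its unique element minimizing $P[\psi^2]$, and put $\sigma^2(P)=\operatorname{Var}_P(\psi_P)$.

Every $\psi\in\Psi(P)$ has mean $J(P)$, so $\psi_P$ also minimizes the variance.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<c<\infty$ and $0<d\le\infty$. There is a bound $L^\star$, not depending on $P$, $k$ or $j$, for which the following hold.*

*(a) $L^\star$ is $(c,d)$-secure, and it is quasi-α-secure with α given by (1).*

*(b) For every $P\in\mathcal P$ and $\theta<F_{c,d}(P)$, we have $\Pr(L^\star(D)>\theta)\to1$. If $\theta>F_{c,d}(P)$, then every $(c,d)$-secure $L$ has $\limsup_n\Pr(L(D)>\theta)\le\delta$.*

*(c) If $\Psi(P)$ is nonempty, then every $(c,d)$-secure $L$ and every $h>0$ satisfy*

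$$\limsup_{n\to\infty}\Pr\Big(L(D)>J(P)-\frac h{\sqrt n}\Big)\le\Phi\Big(\frac h{\sigma(P)}-z\Big).\tag{4}$$

*The right side is read as 1 when $\sigma(P)=0$.*

*(d) Suppose that $P$ has slack, and that either $d=\infty$ or $P$ has full support. Then $\Psi(P)$ is nonempty, and for $L=L^\star$ the probability in (4) converges to the right side for every $h>0$.*

The competitors in (b) and (c) need not be monotone, regular or asymptotically linear. The next result says when there is no bias and when there is slack.

**Proposition 1.** *Let Assumptions 1 and 2 hold. If*

$$c\ge1\quad\text{and}\quad c+d\ge i^*,\tag{5}$$

*then $F_{c,d}=J$ on $\mathcal P$. If both inequalities are strict, every $P$ has slack. For the history-indexed class in which $g=R_{\tau-1}$ and each final row ranges over the distributions on $\{0,1\}$, condition (5) is also necessary for $F_{c,d}=J$ on $\mathcal P$.*

For the attacker of [3] we have $d=\infty$. Hence **for every $c>1$, Theorem 1(d) applies to every environment in the class**, including those with deterministic transitions. Table 1 compares the guarantees.

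**Table 1:** Security and accuracy against insertions.

| Test | α | Eventually certifies baselines below | Confidence margin |
|---|---|---|---|
| CH, IS [3] | $i^*(\Delta+\frac k{n+k})$ | $J(P)$ | $i^*\sqrt{\ln(1/\delta)/(2n)}$ |
| Panacea with CH, IS [3] | $c(\Delta+\frac k{n+k})$ | $P[\min(w,c)g]$ | $c\sqrt{\ln(1/\delta)/(2n)}$ |
| $L^\star$, any $c>1$ | $(c-\theta)\frac k{n+k}$ | $J(P)$ | $z\sigma(P)/\sqrt n$, in the asymptotic sense of (4) |

Without the range constraint, Definition 3 gives the usual efficiency bound, attained by the projection of $wg$ onto $\mathcal T_P$. In the setting of Theorem 1(d), security is therefore free exactly when this projection takes values in $[-d,c]$. For bandits the cost has a closed form.

**Corollary 1.** *Let $\tau=1$, with one state, one reward row per action, and $g=R_0$. Take $c>1$ and $d=\infty$. Let action $a$ have weight $w_a$, reward mean $\mu_a$ and reward variance $v_a$, and let $\bar r_a$ be its largest reward of positive probability. Then*

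$$\sigma^2(P)=\sum_a\pi_b(a)\big(w_a^2v_a+(y_a-J(P))^2\big),\qquad y_a=\min\{\lambda,\ c-w_a(\bar r_a-\mu_a)\},$$

*where $\lambda$ solves $\sum_a\pi_b(a)y_a=J(P)$.*

For example, suppose that there are two actions and that $\pi_e$ always takes the first, whose reward is Bernoulli with mean $J\in(0,1)$. If $\pi_b$ takes it with probability $1/i^*<1$, then

$$\sigma^2(P)=i^*J(1-J)+\frac{\big(i^*(1-J)+J-c\big)_+^2}{i^*-1}.$$

The second term is the price of security. Take $i^*=100$, $J=1/2$ and $\delta=0.05$.

- CH with IS has insertion price 100 and margin about $122/\sqrt n$.
- Panacea with insertion price 2 converges to 0.01.
- $L^\star$ with insertion price 2 has no asymptotic bias and margin about $11.5/\sqrt n$, which is optimal at that price.

Markov structure can remove the dependence on $i^*$ altogether.

**Corollary 2.** *Consider time-dependent MDPs with nonnegative rewards and $g=\sum_tR_t\le1$. Suppose that at $P$, for every $t$, the law of $(S_t,A_t)$ under $\pi_e$ is at most $\kappa$ times its law under $\pi_b$. For $c=1+\kappa\tau$ and $d=\infty$, we have $\sigma^2(P)\le\kappa/4$.*

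## 6 Ballast: A Least-Squares Algorithm for Secure Policy Evaluation

The bound $L^\star$ optimizes over environments and datasets, and we do not claim that it can be computed efficiently. We now give a simpler test that does not need Assumption 2. The trajectory space may be any measurable space, and $\mathcal P$ may be any class of environments.

Let $c,d>0$ be finite, and put $B=c+d$. Call a measurable $\psi:\mathcal H\to[-d,c]$ an *unbiased score* if $Q[\psi]=J(Q)$ for all $Q\in\mathcal P$. Examples are doubly robust scores with fixed value estimates, provided that they respect the range. The proof of Proposition 1 supplies an unbiased score whenever (5) holds.

Let $\Psi_0$ be the convex hull of finitely many unbiased scores, with dimension at most $M$, where $M\ge1$. Put $\sigma_0^2(P)=\min_{\psi\in\Psi_0}\operatorname{Var}_P\psi$.

If we selected a score from the data and then averaged it, one inserted trajectory could change the score of every other trajectory. Ballast avoids this by using only the optimal values of its fitting problems.

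**Algorithm 1** Ballast$(D,\Psi_0,c,d,\delta,\epsilon)$, where $0<\epsilon<\delta$

1. $z'\leftarrow\Phi^{-1}(1-\delta+\epsilon)$
2. $W_1\leftarrow\min_{\psi\in\Psi_0}D[(\psi+d)^2]$
3. $W_2\leftarrow\min_{\psi\in\Psi_0}D[(c-\psi)^2]$
4. $W_3\leftarrow\min_{\psi\in\Psi_0,\ a\in[-d,c]}D[(\psi-a)^2]$
5. $T_0\leftarrow(W_1-W_2)/(2B)+|D|(c-d)/2$
6. $T\leftarrow T_0-z'\sqrt{W_3+B^2/\epsilon^2}-3(1+z')MB/\epsilon$
7. **return** $L=T/|D|$

Steps 2–4 are convex quadratic programs.

**Theorem 2.** *Ballast is $(c,\ d+z'\epsilon B/2)$-secure, and it is quasi-α-secure with the corresponding α. For every $P\in\mathcal P$ and every $n$, the dataset can be coupled with a standard normal variable $Z$ so that*

$$\mathbb E\left|L(D)-J(P)-\frac{\sigma_0(P)}{\sqrt n}(Z-z')\right|\le\frac{7(1+z')MB}{\epsilon n}.$$

**Corollary 3.** *In the history-indexed class, suppose that $c,d$ are finite and satisfy (5), and let $\Psi_0$ be the polytope of all unbiased scores. Then $\sigma_0(P)=\sigma(P)$ for every $P$ of full support. At these $P$, as $\epsilon\to0$, the prices of Ballast tend to $(c,d)$ and its limiting power tends to the bound (4).*

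## 7 Conclusion and Future Work

For finite environments and the attacker of [3], Theorem 1 gives the optimal limiting power at every insertion price above 1. With deletions it gives the certifiable value at all positive prices, and the optimal limiting power under slack and full support.

We have not determined the exact limiting power without slack, or with deletions at environments lacking full support. The sample size at which $L^\star$ approaches its limit may depend on $P$ and on $|\mathcal H|$. An efficient algorithm attaining $\sigma(P)$ for MDPs also remains open.

## A Analysis of Environments and Attacks

We first describe the class $\mathcal P$ near a fixed environment.

**Lemma 2.** *Let Assumptions 1 and 2 hold, and fix $P\in\mathcal P$.*

*(i) For each $f\in\mathcal T_P$ and small $|\epsilon|$, there is $\nu_\epsilon\in\mathcal C$ with support $\mathcal H_P$ such that $\nu_\epsilon=(1+\epsilon f)P+O(\epsilon^2)$.*

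*(ii) If $\Psi(P)$ is nonempty, then $\psi_P=\max\{-d,\min\{f,c\}\}$ for some $f\in\mathcal T_P$.*

*(iii) If $P$ has slack, then some $\psi\in\Psi(P)$ takes all its values in $(-d,c)$.*

*(iv) Suppose that $P$ has slack. If $P'\to P$ in $\mathcal P$ with $\mathcal H_{P'}=\mathcal H_P$, then $\Psi(P')$ is eventually nonempty and $\psi_{P'}\to\psi_P$. Extend $\psi_{P'}$ by zero outside $\mathcal H_P$. There is a constant $C$ such that, for all such $P'$ and all $Q\in\mathcal P$ in a neighborhood of $P$,*

$$|J(Q)-Q[\psi_{P'}]|\le C\big(\|Q-P'\|^2+Q(\mathcal H\setminus\mathcal H_P)\big).\tag{6}$$

*Proof.* Put $N_x=\sum_yN_{xy}$. If $Q$ has table $q$, then

$$Q(H)=\prod_t\pi_b(A_t|S_t)\prod_{x,y}q(y|x)^{N_{xy}(H)},\qquad Q[N_{xy}]=q(y|x)\,Q[N_x].\tag{7}$$

Let $\mathcal V=\{(x,y):P[N_{xy}]>0\}$, and call row $x$ *visited* if $P[N_x]>0$. Both notions depend only on $\mathcal H_P$. By (7), the entries of the visited rows are Lipschitz functions of $Q$ near $P$.

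(i) Write $f=a+f_u$ with $a$ constant. Replace $p(y|x)$ by $p(y|x)(1+\epsilon u(x,y))$, multiply the resulting law by $1+\epsilon a$, and expand (7).

(ii) The constraints in Definition 3 are linear, so Lagrange multipliers exist for the objective $P[\psi^2]/2$. The multipliers of the equality constraints combine into some $f\in\mathcal T_P$. Then $\psi_P(H)$ minimizes $\psi^2/2-f(H)\psi$ over $-d\le\psi\le c$, for each $H\in\mathcal H_P$.

(iii) Let $\rho'$ be the cost with the prices $c',d'$ of Definition 2. Apply (i) to $-f$. Slack gives $J(\nu_\epsilon)+\rho'(P-\nu_\epsilon)\ge J(P)$, and letting $\epsilon\downarrow0$ yields

$$J(fP)\le\rho'(fP)\qquad(f\in\mathcal T_P).$$

By the Hahn–Banach theorem, the restriction of $J$ to $\{fP:f\in\mathcal T_P\}$ extends to a linear functional $\mu\mapsto\mu[\psi]$ on $\mathbb R^{\mathcal H_P}$ that is dominated by $\rho'$. Evaluating it on positive and negative unit masses gives $-d'\le\psi\le c'$. Agreement with $J$ on the subspace gives $\psi\in\Psi(P)$.

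(iv) Let $p'$ be a table of $P'$. For each visited row, fix $y_x$ with $(x,y_x)\in\mathcal V$. The space $\mathcal T_{P'}$ is spanned by 1 and the functions

$$\frac{N_{xy}}{p'(y|x)}-\frac{N_{xy_x}}{p'(y_x|x)},\qquad(x,y)\in\mathcal V,\ y\ne y_x.$$

These are linearly independent. Indeed, if $u$ has zero row means under $p'$, then $f_u$ is a sum of martingale differences, so $P'[f_u]=0$ and $P'[f_u^2]=\sum_{x,y}P'[N_{xy}]u(x,y)^2$. Hence the $L^2(P')$ projection $\Pi_{P'}$ onto $\mathcal T_{P'}$ is continuous in $P'$.

If $\psi\in\Psi(P)$ has values in $(-d,c)$, then $\psi+\Pi_{P'}(wg-\psi)$ tends to $\psi$ and eventually lies in $\Psi(P')$. Such $\psi$ are dense in $\Psi(P)$, by (iii) and convexity. Therefore $\limsup P'[\psi_{P'}^2]\le P[\psi_P^2]$. The functions $\psi_{P'}$ are thus bounded, and each limit point lies in $\Psi(P)$ and minimizes $P[\psi^2]$. Uniqueness gives $\psi_{P'}\to\psi_P$.

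To prove (6), put $u=q/p'-1$ on $\mathcal V$. Taylor expansion of (7) gives, on $\mathcal H_P$,

$$Q=\Big(1+\sum_{(x,y)\in\mathcal V}u(x,y)N_{xy}\Big)P'+O(\|Q-P'\|^2).$$

The mean of $u$ under a visited row of $p'$ equals $-\sum_{y:(x,y)\notin\mathcal V}q(y|x)$. This is $O(Q(\mathcal H\setminus\mathcal H_P))$ by (7), since the counts involved vanish on $\mathcal H_P$. Subtracting the row means from $u$ shows that $Q=fP'$ for some $f\in\mathcal T_{P'}$, up to an error of the size allowed in (6). Finally, $P'[(wg-\psi_{P'})f]=0$. ∎

The next lemma shows that an attacker can make one distribution look like another, at a cost given by $\rho$. Put $C_0=c+d$ if $d<\infty$, and $C_0=c$ otherwise.

**Lemma 3.** *Let $L$ be $(c,d)$-secure. Let $G$ be any distribution on $\mathcal H$, and let $\nu\in\mathcal C$ satisfy $\rho(G-\nu)<\infty$. Put $\mu=\min\{G,\nu\}$. Let $a>0$, and suppose that $n_0=\lfloor n\|\mu\|-a\rfloor-1\ge1$. If $D'$ consists of $n$ independent draws from $G$, then*

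$$\Pr\Big(L(D')>J(\nu)+\rho(G-\nu)+\frac{C_0(a+2)}n\Big)\le\delta+\frac{n\|G-\nu\|}{a^2}.$$

*Proof.* Write $\nu=tQ$, where $t\ge\|\mu\|>0$. Set $m=n_0$ if $\nu\le G$, and $m=\lfloor tn\rfloor$ otherwise. The second case requires $d<\infty$. In both cases $n_0\le m\le tn$.

Put $k=n-n_0$ and $j=m-n_0$. Then $k\le n\|G-\mu\|+a+2$. Also $j=0$ in the first case, and $j\le n\|\nu-\mu\|+a+2$ in the second. Since $J(Q)\ge0$,

$$mJ(Q)+ck+dj\le n\big(J(\nu)+\rho(G-\nu)\big)+C_0(a+2).\tag{8}$$

Let $D$ consist of $m$ independent draws from $Q$. Couple $D$ and $D'$ through the mixtures

$$Q=\mu/t+(\nu-\mu)/t,\qquad G=\mu+(G-\mu).$$

Both datasets take their draws from the first component, in order, from one shared i.i.d. sequence with law $\mu/\|\mu\|$. The numbers of such draws are $U\sim\mathrm{Bin}(m,\|\mu\|/t)$ and $U'\sim\mathrm{Bin}(n,\|\mu\|)$.

We have $\mathbb EU'\ge n_0+a$ and $\operatorname{Var}U'\le n\|G-\mu\|$. In the first case $U=n_0$. In the second, $\mathbb EU\ge n\|\mu\|-1\ge n_0+a$ and $\operatorname{Var}U\le n\|\nu-\mu\|$. By Chebyshev's inequality, $\min\{U,U'\}\ge n_0$ except with probability at most $n\|G-\nu\|/a^2$.

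On that event, $D'$ arises from $D$ by exactly $j$ deletions and $k$ insertions. The attacker samples $D'$ from its conditional law given $D$. It outputs $D'$ when this is a legal attack, and makes any legal attack otherwise. Now apply Definition 1 in environment $Q$, with $m$ genuine trajectories and $\theta=J(Q)$, and use (2) and (8). ∎

## B Proof of Theorem 1

### B.1 The construction and part (a)

Extend each $\psi_P$ by zero outside $\mathcal H_P$, and set $\psi_P=0$ if $\Psi(P)$ is empty. For $m\ge1$, let $\epsilon_m=\delta/(2m^{1/4})$.

For $Q\in\mathcal P$, choose $Q^{(m)}\in\mathcal P$ with the fewest support points subject to $\|Q^{(m)}-Q\|\le m^{-1/3}$. Put $\psi_{Q,m}=\psi_{Q^{(m)}}$. This rounding step handles tables with zero entries. Let $\zeta_{Q,m}$ be the smallest $(1-\delta+\epsilon_m)$-quantile of $(E-mQ)[\psi_{Q,m}]$, where $E$ consists of $m$ independent draws from $Q$.

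Say that $Q$ *explains* a dataset $E$ of size $m\ge1$ if $E$ is supported on $\mathcal H_Q$ and

$$\sum_{H\in\mathcal H_Q}\frac{(E(H)-mQ(H))^2}{mQ(H)}\le\frac{|\mathcal H|}{\epsilon_m},\qquad (E-mQ)[\psi_{Q,m}]\le\zeta_{Q,m}.\tag{9}$$

Every $Q$ explains the empty dataset. Define

$$T^\star(D)=\inf\big\{|E|J(Q)+\rho(D-E):Q\in\mathcal P\text{ explains }E\big\},\qquad L^\star(D)=\frac{T^\star(D)}{|D|}.\tag{10}$$

Then $0\le T^\star(D)\le c|D|$. Subadditivity of $\rho$ gives $-d\le T^\star(D+H)-T^\star(D)\le c$.

Under $Q$, the first statistic in (9) has mean $|\mathcal H_Q|-1$. By Markov's inequality and a union bound, the true environment $P$ explains $D$ with probability at least $1-\delta$. When it does, $T^\star(D)\le nJ(P)$. Lemma 1 now proves (a).

For later use, (9) and the Cauchy–Schwarz inequality give

$$\|E-mQ\|\le Cm^{5/8},\tag{11}$$

where $C$ depends only on $|\mathcal H|$ and $\delta$.

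### B.2 Part (b)

Almost surely $D/n\to P$. For each $n$, take a pair $(Q_n,E_n)$ within 1 of the infimum in (10). Its objective is at most $cn+1$, and $\rho\ge\min\{c,d\}\|\cdot\|$. Hence $|E_n|=O(n)$.

Take a subsequence along which $L^\star(D)$ tends to its lower limit, $|E_n|/n\to t$ and $Q_n\to Q\in\mathcal P$. By (11), $E_n/n\to tQ$. Lower semicontinuity of $\rho$ gives

$$\liminf_nL^\star(D)\ge tJ(Q)+\rho(P-tQ)\ge F_{c,d}(P).$$

This proves the first assertion.

Now let $\theta>F_{c,d}(P)$, and choose $\nu\in\mathcal C$ with $J(\nu)+\rho(P-\nu)<\theta$. We may assume that $\min\{P,\nu\}\ne0$. Otherwise $c<\theta$, and we can instead take $\nu=tP$ with $t>0$ small. Lemma 3 with $G=P$ and $a=n^{2/3}$ proves the second assertion.

### B.3 Part (c)

Write $J=J(P)$, $\sigma=\sigma(P)$ and $\psi=\psi_P$. We may assume that $\sigma>0$. Take $f$ from Lemma 2(ii) and put $r=f-\psi$. We have $\psi=c$ where $r>0$, and $\psi=-d$ where $r<0$. Thus $\rho(rP)=P[\psi r]$.

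Fix $\lambda>h/\sigma^2$ and put $\epsilon=\lambda/\sqrt n$. For large $n$,

$$G_n=(1-\epsilon(\psi-J))P$$

is a probability distribution. Lemma 2(i) gives $\nu_n\in\mathcal C$, with support $\mathcal H_P$, such that $\nu_n=(1-\epsilon(f-J))P+O(1/n)$. Hence

$$G_n-\nu_n=\epsilon rP+O(1/n).$$

Multiplying $\nu_n$ by $1-K/n$, for a large constant $K$, makes this last remainder nonnegative. Its cost is then $O(1/n)$, even when $d=\infty$. Since $f-J\in\mathcal T_P$, we have $P[wg(f-J)]=P[\psi(f-J)]$. Therefore

$$
\begin{aligned}
J(\nu_n)+\rho(G_n-\nu_n)&\le J-\epsilon P[\psi(f-J)]+\epsilon P[\psi r]+O(1/n)\\
&=J-\lambda\sigma^2/\sqrt n+O(1/n).
\end{aligned}
$$

Let $\mathcal E_n$ be the event $\{L>J-h/\sqrt n\}$. Apply Lemma 3 with $a=n^{1/3}$. Since $\|G_n-\nu_n\|=O(n^{-1/2})$ and $\lambda\sigma^2>h$, it gives $\Pr_{G_n}(\mathcal E_n)\le\delta+o(1)$.

It remains to apply the Neyman–Pearson argument. Let $\Lambda_n$ be the likelihood ratio of $G_n^{\otimes n}$ to $P^{\otimes n}$. Under $P$, Taylor expansion and the central limit theorem show that $\Lambda_n$ converges in law to $\Lambda=\exp(-\lambda\sigma Z-\lambda^2\sigma^2/2)$, with $Z$ standard normal. For any $\gamma>0$,

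$$\Pr\nolimits_P(\mathcal E_n)\le\gamma\Pr\nolimits_{G_n}(\mathcal E_n)+\mathbb E_P(1-\gamma\Lambda_n)_+.$$

Choose $\gamma$ so that $\gamma\Lambda<1$ exactly when $Z>z-\lambda\sigma$. Then $\mathbb E(1-\gamma\Lambda)_+=\Phi(\lambda\sigma-z)-\gamma\delta$. It follows that $\limsup_n\Pr_P(\mathcal E_n)\le\Phi(\lambda\sigma-z)$. Letting $\lambda\downarrow h/\sigma^2$ proves (4).

### B.4 Part (d)

The set $\Psi(P)$ is nonempty by Lemma 2(iii). Keep the abbreviations $J$, $\sigma$ and $\psi$, now allowing $\sigma=0$.

Fix $K$. Consider any deterministic sequence of datasets $D$ of sizes $n\to\infty$, supported on $\mathcal H_P$, with $\|D-nP\|\le K\sqrt n$. We claim that

$$T^\star(D)\ge D[\psi]-z\sigma\sqrt n-o(\sqrt n).\tag{12}$$

Take $(Q,E)$ within 1 of the infimum in (10). Put $m=|E|$ and $\Omega=mJ(Q)+\rho(D-E)$. Since $z\ge0$, we need only consider those $n$ for which $\Omega\le D[\psi]$. For these, $\Omega\le nJ+O(\sqrt n)$.

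*First, $Q$ is close to $P$.* Let $c',d'$ witness slack, let $\rho'$ be the corresponding cost, and put $\eta=\min\{c-c',d-d'\}>0$. Then $\rho\ge\rho'+\eta\|\cdot\|$, and $\rho'$ is Lipschitz. By (11) and slack,

$$
\begin{aligned}
\Omega&\ge\eta\|D-E\|+mJ(Q)+\rho'(nP-mQ)-O(\sqrt n+m^{5/8})\\
&\ge\eta\|D-E\|+nJ-O(\sqrt n+m^{5/8}).
\end{aligned}
$$

Since $m\le n+\|D-E\|$, this forces $\|D-E\|=O(n^{5/8})$. Hence $m=n+O(n^{5/8})$ and $\|Q-P\|=O(n^{-3/8})$.

*Second, rounding recovers the support of $P$.* For large $n$, we have $\|Q-P\|\le m^{-1/3}$. So $P'=Q^{(m)}$ has at most $|\mathcal H_P|$ support points. Also $\|P'-P\|\le2m^{-1/3}$, so its support eventually contains $\mathcal H_P$. The supports are therefore equal. By Lemma 2(iv), $\psi':=\psi_{Q,m}$ tends to $\psi$.

*Third, $Q$ has little mass outside $\mathcal H_P$.* If $P$ has full support, there is no such mass. If $d=\infty$, finiteness of $\Omega$ forces $E\le D$, so $E$ vanishes outside $\mathcal H_P$. The first inequality in (9) then gives $mQ(\mathcal H\setminus\mathcal H_P)=O(n^{1/4})$. In both cases, applying (6) to $Q$ and to $P$ yields

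$$m\big(J(Q)-Q[\psi']\big)=O(n^{1/3}),\qquad n\big(J-P[\psi']\big)=O(n^{1/3}).\tag{13}$$

*Finally, we bound the objective.* By (3), (9) and (13),

$$
\begin{aligned}
\Omega&\ge D[\psi']-(E-mQ)[\psi']+m\big(J(Q)-Q[\psi']\big)\\
&\ge D[\psi']-\zeta_{Q,m}-O(n^{1/3}).
\end{aligned}
$$

Moreover,

$$D[\psi'-\psi]=(D-nP)[\psi'-\psi]+n\big(P[\psi']-J\big)=o(\sqrt n).$$

The functions $\psi'$ are uniformly bounded, and $\operatorname{Var}_Q\psi'\to\sigma^2$. The Lindeberg central limit theorem, or Chebyshev's inequality if $\sigma=0$, therefore gives $\zeta_{Q,m}/\sqrt m\to z\sigma$. This proves (12).

Because the sequence was arbitrary, the remainder in (12) is uniform over the datasets considered. For random $D$, the variables $\|D-nP\|/\sqrt n$ are tight. Thus

$$\sqrt n\,(L^\star(D)-J)\ge(D-nP)[\psi]/\sqrt n-z\sigma-o_P(1).$$

By the central limit theorem, the lower limit of the probability in (4) is at least $\Phi(h/\sigma-z)$. Parts (a) and (c) give the matching upper limit. ∎

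## C Consequences of Theorem 1

### C.1 Proof of Proposition 1

Assume (5). Let $\beta=0$ if $i^*\le c$, and let $\beta=(i^*-c)/(i^*-1)$ otherwise. Then $\beta\in[0,1]$, and the function $\psi^\circ=wg+\beta(1-w)$ satisfies

$$-d\le-\beta(i^*-1)\le\psi^\circ\le i^*-\beta(i^*-1)\le c.$$

Also $\nu[\psi^\circ]=J(\nu)$ for every $\nu\in\mathcal C$. By (3), $J(\nu)+\rho(P-\nu)\ge P[\psi^\circ]=J(P)$. Hence $F_{c,d}=J$. If the inequalities in (5) are strict, some smaller finite positive prices still satisfy (5), which gives slack.

For necessity, first let every final reward equal 1. Then $J(P)=1$ and $F_{c,d}(P)\le c$, so $c\ge1$ is required.

Next take $P$ of full support and a trajectory $H^*$ with weight $i^*$ and final reward 1. Obtain $Q$ by making the final row of $H^*$ emit 0. Then

$$J(Q)+\rho(P-Q)=J(P)+(c+d-i^*)P(H^*).$$

So $c+d\ge i^*$ is required. ∎

### C.2 Proof of Corollary 1

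Here $\mathcal T_P$ is spanned by the constants and the functions with conditional mean zero given the action. So $\Psi(P)$ consists of the functions $w_a(r-\mu_a)+y_a$ with

$$\sum_a\pi_b(a)y_a=J(P),\qquad y_a\le c-w_a(\bar r_a-\mu_a).$$

The variance of such a function is the sum displayed in the corollary. The upper limits on the $y_a$ have $\pi_b$-mean at least $c-1+J(P)>J(P)$, so the stated $\lambda$ exists. The stated $y_a$ minimizes $(y-\lambda)^2$ subject to its upper limit. With the mean fixed, these values therefore minimize the variance. ∎

### C.3 Proof of Corollary 2

Let $v_t(s)$ and $v_t(s,a)$ be the value functions of $\pi_e$ at $P$, with $v_\tau=0$. Let $\kappa_t(s,a)\le\kappa$ be the ratio of the two laws of $(S_t,A_t)$ at $P$, with $0/0=0$. We use the score of Kallus and Uehara [8]:

$$\psi=v_0(S_0)+\sum_t\kappa_t(S_t,A_t)e_t,\qquad e_t=R_t+v_{t+1}(S_{t+1})-v_t(S_t,A_t).$$

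On $\mathcal H_P$ we have $v_0\le1$ and $e_t\le1$, so $\psi\le1+\kappa\tau$.

For $Q\in\mathcal P$, let $Q^b_t$ and $Q^e_t$ be the laws of $(S_t,A_t)$ under the two policies. Telescoping gives

$$Q[\psi]-J(Q)=\sum_{t,s,a}(\kappa_tQ_t^b-Q_t^e)(s,a)\ \mathbb E_Q[e_t\mid S_t=s,A_t=a].$$

Along the table perturbations in Lemma 2(i), both factors are $O(\epsilon)$. Evaluating and differentiating at $\epsilon=0$ shows that $\psi\in\Psi(P)$.

The $e_t$ are martingale differences under either policy, and $\kappa\ge1$. Hence

$$\operatorname{Var}_P\psi\le\kappa\Big(\operatorname{Var}v_0(S_0)+\sum_t\mathbb E_{\pi_e}e_t^2\Big)\le\kappa\operatorname{Var}_{\pi_e}g\le\kappa/4.\qquad∎$$

## D Analysis of Ballast

**Lemma 4.** *Let $\mathcal F$ be the convex hull of finitely many measurable functions bounded in absolute value by $B$, with dimension at most $M$. If $f^*$ minimizes $P[f^2]$ over $\mathcal F$, then*

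$$\mathbb E\Big(D[(f^*)^2]-\min_{f\in\mathcal F}D[f^2]\Big)\le2MB^2.$$

*Proof.* Use a fixed measurable rule to choose a minimizer $\hat f$ on $D$ and a minimizer $\hat f_i$ on $D-H_i$. Put $e_i=\hat f_i-\hat f$. First-order optimality gives $D[\hat fe_i]\ge0$ and $(D-H_i)[\hat f_ie_i]\le0$. Hence

$$D[e_i^2]\le\hat f_i(H_i)e_i(H_i)\le B|e_i(H_i)|.$$

The vectors $(e_i(H_1),\dots,e_i(H_n))$ lie in a common subspace of $\mathbb R^n$ of dimension at most $M$. Let $\ell_1,\dots,\ell_n$ be the diagonal entries of the orthogonal projection onto it. Then $\sum_i\ell_i\le M$ and $e_i(H_i)^2\le\ell_iD[e_i^2]$. It follows that $|e_i(H_i)|\le B\ell_i$.

Since $\hat f_i$ is independent of $H_i$, we have $\mathbb E\hat f_i(H_i)^2\ge P[(f^*)^2]$. The expectation in the lemma is therefore at most

$$\mathbb E\sum_i\big(\hat f_i(H_i)^2-\hat f(H_i)^2\big)\le2B\,\mathbb E\sum_i|e_i(H_i)|\le2MB^2.\qquad∎$$

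### D.1 Proof of Theorem 2

Inserting a trajectory increases each of $W_1,W_2,W_3$ by an amount in $[0,B^2]$. So $T_0$ changes by an amount in $(c-d)/2+[-B/2,B/2]=[-d,c]$. The square root in step 6 increases by an amount in $[0,\epsilon B/2]$. Hence the increments of $T$ lie in $[-d-z'\epsilon B/2,\ c]$. By Lemma 1, it remains to prove safety and the error bound.

Write $J=J(P)$ and $\sigma_0=\sigma_0(P)$, and let $\psi^*\in\Psi_0$ have variance $\sigma_0^2$. All members of $\Psi_0$ have mean $J$. Thus $\psi^*$ solves the population versions of steps 2 and 3, and $(\psi^*,J)$ solves that of step 4. Lemma 4 and the identity

$$\frac{(\psi+d)^2-(c-\psi)^2}{2B}+\frac{c-d}2=\psi$$

give $\mathbb E|T_0-D[\psi^*]|\le2MB$.

We use Theorem 1.1 of Goldstein [20] in its coupling form. A sum of $n$ independent copies of a centered variable $X$, with variance $v>0$ and finite third absolute moment, can be coupled with $\sqrt{nv}\,Z$ at expected distance at most $\mathbb E|X|^3/v$. For $X=\psi^*(H)-J$, this is at most $B$. Therefore

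$$\mathbb E\big|T_0-nJ-\sigma_0\sqrt n\,Z\big|\le3MB.\tag{14}$$

If $\sigma_0=0$, then (14) holds with any $Z$.

Next put $W=D[(\psi^*-J)^2]\ge W_3$. It has mean $n\sigma_0^2$ and variance at most $nB^2\sigma_0^2$, so $\mathbb E|\sqrt W-\sigma_0\sqrt n|\le B$. Lemma 4 in dimension $M+1$ gives

$$\mathbb E\big(\sqrt W-\sqrt{W_3}\big)\le\mathbb E\sqrt{W-W_3}\le B\sqrt{2(M+1)}.$$

Since $M\ge1$, it follows that

$$\mathbb E\big|\sqrt{W_3}-\sigma_0\sqrt n\big|\le3MB.\tag{15}$$

Define $\xi=T_0-z'\sqrt{W_3}-nJ-\sigma_0\sqrt n\,(Z-z')$. By (14) and (15), $\mathbb E|\xi|\le3(1+z')MB$.

If $T>nJ$, then either $Z>z'$ or $\xi>3(1+z')MB/\epsilon$. These events have probabilities $\delta-\epsilon$ and at most $\epsilon$, which proves safety. Finally,

$$\mathbb E\big|T-nJ-\sigma_0\sqrt n\,(Z-z')\big|\le\mathbb E|\xi|+\frac{z'B}\epsilon+\frac{3(1+z')MB}\epsilon\le\frac{7(1+z')MB}\epsilon.\qquad∎$$

### D.2 Proof of Corollary 3

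The polytope $\Psi_0$ is nonempty by Section C.1. We show that $\Psi_0=\Psi(P)$ when $P$ has full support.

If $\psi\in\Psi_0$, then $\nu[\psi]=J(\nu)$ on $\mathcal C$. Differentiating along the curves of Lemma 2(i) gives $\psi\in\Psi(P)$.

Conversely, let $Q\in\mathcal P$ have table $q$, and let $\Lambda(x)$ be the likelihood ratio of the prefix $x$ under $Q$ and $P$. Telescoping the product in (7) gives $Q=(1+f_u)P$, where

$$u(x,y)=\Lambda(x)\Big(\frac{q(y|x)}{p(y|x)}-1\Big).$$

This $u$ has zero row means, so $1+f_u\in\mathcal T_P$. Every $\psi\in\Psi(P)$ therefore satisfies $Q[\psi]=J(Q)$, and so belongs to $\Psi_0$.

Thus $\sigma_0(P)=\sigma(P)$. By Theorem 2, the limiting power of Ballast is $\Phi(h/\sigma(P)-z')$. As $\epsilon\to0$, we have $z'\to z$ and $z'\epsilon B/2\to0$. ∎
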